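# Optimal Stability–Accuracy Trade-offs for Linear Spectral Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform transductive stability has been used to argue that spectral graph neural networks (GNNs) generalize best on strongly homophilic or heterophilic graphs. We determine how stable an accurate training algorithm can be. We treat two-class linear spectral GNNs of fixed order and feature dimension, trained on $m$ labels that cover at most a small fraction of the nodes. Excess risk is measured in the worst case over label distributions.

For the square loss, on every graph whose propagated features are bounded and well spread, the least excess risk of a $\gamma$-stable learner, $\gamma\le1$, has order
$$\min\Big\{1,\frac1{\sqrt m}+\frac1{m\gamma^2}+\frac h{\gamma\sqrt m}\Big\}\quad\text{or}\quad\min\Big\{1,\frac1{\sqrt m}+\frac1{m\gamma}+\sqrt{\frac h{m\gamma}}\Big\}.$$
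The first law is for deterministic learners, and the second is for randomized learners that are stable for every seed. Here $h$ is an explicit measure of the interaction between filter and features.

On the sparse contextual stochastic block model with class means $\pm u$, $|u|\le1$, these laws hold up to logarithmic factors with $h=|2H_{edge}-1|\,|u|^2$, where $H_{edge}$ is the edge homophily ratio. Homophily and heterophily therefore *raise* the cost of stability. For cross-entropy on this model with $u\ne0$, the laws hold with $h=1$ at every fixed homophily level.

## 1 Introduction

An algorithm generalizes if replacing one training example barely changes its loss (Bousquet & Elisseeff, 2002). This principle suits node classification, because it survives the dependence between nodes (El-Yaniv & Pechyony, 2006). However, a constant predictor is perfectly stable. A stability bound matters only if an accurate algorithm can meet it.

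*Generalization of Spectral Graph Neural Networks*, cited below as [GSG], applies this principle to networks such as
$$\Psi(M,X)=\mathrm{softmax}\big(g_\theta(M)XW\big),\tag{1}$$
where $g_\theta$ is a learned polynomial of order $K$ in a graph matrix $M$. Its Theorem 6 bounds the stability of gradient descent by $1/m$ times a factor exponential in the training time. This leaves a question open: *how small can the stability be when the optimizer is arbitrary but the network must be accurate?*

Proposition 16 of [GSG] concerns the contextual stochastic block model (cSBM). It states that the bound is worst at $H_{edge}=1/2$ and improves towards either extreme. This raises a second question: *does the best achievable stability depend on homophily in the same way?*

We answer both for learners that must be accurate for every label distribution on the given graph. The answers rest on a feature of (1): all input channels share one filter, so the model is a set of rank-one matrices.

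**Contributions.**

- For the square loss and bounded, well-spread features, we determine the optimal excess risk at every stability level, graph by graph and up to constants (Theorem 5). The graph enters through one number $h$.
- We show that $h$ is, up to constants, the height of the barriers between optimal networks (Proposition 6). In the same setting, the best stability of a rate-optimal learner has order $m^{-1/4}+h$ without randomization and $m^{-1/2}+h$ with it (Corollary 7).
- On the sparse cSBM we obtain the trade-off for both square loss and cross-entropy, up to logarithmic factors (Theorem 9). Class structure worsens the first and does not change the rate of the second. For weak features, the lower bounds need only slightly noisy versions of the planted labels.

## 2 Related Works

**Previous work.** Verma & Zhang (2019), Cong et al. (2021) and [GSG] bound the stability of gradient methods for GNNs from above. Martirosyan et al. (2026, arXiv:2604.00918) bound the Gaussian complexity of deep spectral GNNs. Liu & Lu (2020, arXiv:2012.13326) and Dewasurendra (2026, arXiv:2608.24098) give lower bounds on the generalization error that a given stability permits.

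Two works on the cost of stability are closest to ours. Chen, Jin & Yu (2018, arXiv:1804.01619) bound stability plus optimization error from below for convex losses. Chakraborty, Luo & Barber (2026, arXiv:2601.11701) study minimax estimation under stability constraints. Our term $1/(m\gamma)$ comes from a two-point comparison of the kind they use. Our term $m^{-1/2}$ is the familiar slow rate of nonconvex classes (Lee, Bartlett & Williamson, 1998).

Topological obstructions are known for continuous best approximation (Kainen, Kůrková & Vogt, 1999) and for replicability (Chase, Moran & Yehudayoff, 2023, arXiv:2304.03757). Srebro & Jaakkola (2003) observed that weighted low-rank approximation can have spurious local minima.

| Work | Algorithms | Type of result | Homophily |
|---|---|---|---|
| Cong et al. | gradient descent | stability upper bound | – |
| [GSG] | gradient descent | stability upper bound | ✓ |
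| Chen et al. | iterative, convex losses | trade-off lower bound | – |
| Chakraborty et al. | all estimators | constrained minimax bounds | – |
| This work | all that output a network (1) | matching bounds per graph | ✓ |

Table 1: Results on stability and its cost.

**Our work.** The terms $1/(m\gamma^2)$, $h/(\gamma\sqrt m)$ and $\sqrt{h/(m\gamma)}$ can exceed the two-point bound by powers of $m$. We prove that they are necessary, construct learners that attain them, and compute their dependence on homophily. Borrowed techniques are credited where they are used.

## 3 Problem Setup

Fix a graph on $n$ nodes, a graph matrix $M$, features $X\in\mathbb R^{n\times f}$ with $f\ge2$, and an order $K\ge1$. With two classes, (1) is determined by a score vector $g_\theta(M)Xw$. All polynomial bases give the same networks, so we take $g_\theta(x)=\sum_{k=0}^K\theta_kx^k$.

Let $\Phi_i\in\mathbb R^{(K+1)\times f}$ have rows $(M^kX)_{i:}$. The score of node $i$ is $\langle F,\Phi_i\rangle$ with $F=\theta w^\top$. The networks thus form the set $\mathcal R$ of matrices of rank at most one. We write $\|\cdot\|$ for the Frobenius norm, and put
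$$\|F\|_\Sigma^2=\langle F,\Sigma F\rangle=\frac1n\sum_i\langle F,\Phi_i\rangle^2,\qquad R=\max\{1,\max_i\|\Phi_i\|\}.$$

Labels lie in $\{\pm1\}$, and the loss is $\ell(y,z)=\varphi(z)-yz$. The square loss has $\varphi(z)=(1+z^2)/2$. Cross-entropy with logits $(z,-z)$ has $\varphi(z)=\log(2\cosh z)$.

A *task* is a vector $a\in[-1,1]^n$, under which labels are independent with $\mathbb Ey_i=a_i$. The risk of $F$ is its expected loss at a uniformly random node with a fresh label:
$$\mathcal L_B(F)=\frac1n\sum_i\varphi(\langle F,\Phi_i\rangle)-\langle B,F\rangle,\qquad B=\frac1n\sum_ia_i\Phi_i.$$
The excess risk is $\mathrm{ex}_B(F)=\mathcal L_B(F)-\min_{\mathcal R_0}\mathcal L_B$. For the square loss, $\mathcal R_0=\mathcal R$. For cross-entropy, where minimizers need not exist, $\mathcal R_0=\{F\in\mathcal R:\|F\|\le1\}$.

A *learner* knows $M$ and $X$. It receives the labels of a uniformly random set $S$ of $m\ge1$ nodes and returns some $\hat F\in\mathcal R$. A randomized learner also receives an independent seed, such as an initialization.

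### 3.1 Assumptions

Fix $\kappa\in(0,1)$.

**Assumption 1** (Spread Features). Whenever $\|F\|=1$ and $t\ge0$, at least $\kappa n$ nodes satisfy $\big||\langle F,\Phi_i\rangle|-t\big|\ge\kappa$.

**Assumption 2** (Bounded Moments). $\frac1n\sum_i\|\Phi_i\|^4\le1/\kappa$.

Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on $K,f,\kappa$. The assumptions give $cI\preceq\Sigma\preceq CI$ and $\|B\|\le C$.

## 4 General Results

**Definition 3** ($\gamma$-Uniform Transductive Stability). A learner is *$\gamma$-stable* if, for every labelling and every training set, exchanging a training node with a test node changes the loss at each node by at most $\gamma$. A randomized learner must satisfy this for every seed. We put
$$\mathcal E_{\det}(\gamma),\ \mathcal E_{\rm rand}(\gamma)=\inf_{\text{learners}}\ \sup_{\text{tasks}}\ \mathbb E\,\mathrm{ex}_B(\hat F),$$
with the infimum over deterministic and randomized $\gamma$-stable learners, respectively.

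**Definition 4** (Filter–Feature Coupling). Let $N(\theta,w)=\frac1n|g_\theta(M)Xw|^2$. The *coupling* is
$$h=\max_{\theta,\theta',w,w'\ne0}\log\frac{N(\theta,w)\,N(\theta',w')}{N(\theta,w')\,N(\theta',w)}.$$

*Remark.* We have $0\le h\le C$, and $h$ does not depend on the polynomial basis. It vanishes exactly when each filter amplifies all feature directions by the same factor.

Let $\mathsf r_{\det}(h,\gamma)$ and $\mathsf r_{\rm rand}(h,\gamma)$ denote, respectively,
$$\min\Big\{1,\frac1{\sqrt m}+\frac1{m\gamma^2}+\frac h{\gamma\sqrt m}\Big\},\qquad\min\Big\{1,\frac1{\sqrt m}+\frac1{m\gamma}+\sqrt{\frac h{m\gamma}}\Big\}.$$

**Theorem 5** (Optimal Trade-off). *Take the square loss, Assumptions 1 and 2, $m\le\kappa n/4$ and $\gamma\in(0,1]$. For $\bullet\in\{\det,\mathrm{rand}\}$,*
$$c\,\mathsf r_\bullet(h,\gamma)\le\mathcal E_\bullet(\gamma)\le C\,\mathsf r_\bullet(h,\gamma/R^3).$$

The bounds match when $R=O(1)$. The next result explains the role of $h$.

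**Proposition 6** (Coupling and Barriers). *Take the square loss and suppose $cI\preceq\Sigma\preceq CI$.*

*(a) Let $B$ and $F,F'\in\mathcal R$ have norms $O(1)$, with $\mathrm{ex}_B(F),\mathrm{ex}_B(F')\le e$. Then a $C$-Lipschitz path $[0,1]\to\mathcal R$ joins $F$ to $F'$, and $\mathrm{ex}_B\le C(e+h)$ along it.*

*(b) There are a matrix $B$ and an affine function $\xi$, with $\|B\|,\|\nabla\xi\|\le C$, such that $\mathcal L_B$ has minimizers $F_\pm\in\mathcal R$ with $\pm\xi(F_\pm)\ge2$, and $\mathrm{ex}_B\ge ch$ on $\mathcal R\cap\{|\xi|<2\}$.*

*Proof sketch of Theorem 5.* A stable learner that switches between $F_-$ and $F_+$ must cross the barrier. A deterministic one is caught on it with probability about $1/(\gamma\sqrt m)$.

There is a second obstruction, present even when $h=0$. As the task runs around a suitable circle, the good networks wind around a hole. For some task in the enclosed disc, a deterministic learner falls into the hole with probability about $1/(m\gamma^2)$.

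The upper bounds round the data to a grid and interpolate along the paths in (a). Full proofs are in Appendices A–C. $\square$

**Corollary 7.** *In the setting of Theorem 5, let $R=O(1)$. The smallest stability compatible with worst-case excess risk $O(m^{-1/2})$ has order $m^{-1/4}+h$ for deterministic learners and $m^{-1/2}+h$ for randomized learners.*

This follows by comparing each term of $\mathsf r_\bullet$ with $m^{-1/2}$.

## 5 Further Analysis

In the two-class cSBM, planted labels $y_i^*\in\{\pm1\}$ are independent and uniform. Given these, edges appear independently with probabilities $(d+\lambda\sqrt d\,y_i^*y_j^*)/n$. Features are independent, with $x_i\sim\mathcal N(y_i^*u,I_f/f)$. Our $u$ absorbs the factor $\sqrt{\mu/n}$ of [GSG].

We fix $d>0$, $|\lambda|\le\sqrt d$, $|u|\le1$, $K$ and $f$, and let $n\to\infty$. We take $M=D^{-1/2}AD^{-1/2}$, with zero rows at isolated nodes. The limiting homophily ratio is $H_{edge}=(1+\lambda/\sqrt d)/2$. Put
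$$h_*=|2H_{edge}-1|\,|u|^2.$$

### 5.1 Uniform Transductive Stability

**Proposition 8.** *There are $\kappa,c,C$, depending only on $d,K,f$, such that the following hold with probability tending to one. Assumptions 1 and 2 are satisfied, and $R\le C\sqrt{\log n}$. If $h_*>0$, then $ch_*\le h\le Ch_*$. If $h_*=0$, then $h\le n^{-1/2}\log n$.*

**Theorem 9** (Trade-off on the cSBM). *With probability tending to one, the following hold for all $m\le\kappa n/4$, $\gamma\in(0,1]$ and $\bullet\in\{\det,\mathrm{rand}\}$.*

*(i) For the square loss, with constants depending only on $d,K,f$,*
$$c\,\mathsf r_\bullet(h_*,\gamma)\le\mathcal E_\bullet(\gamma)\le C(\log n)^3\,\mathsf r_\bullet(h_*,\gamma).$$

*(ii) For cross-entropy and $u\ne0$, the same bounds hold with $h_*$ replaced by $1$. Here $c$ may also depend on $\lambda$ and $u$.*

*(iii) Fix $\eta\in(0,1/2)$ and suppose $|u|\le c_0\eta$, where $c_0=c_0(d,K,f)>0$. The lower bounds persist, with $c$ depending also on $\eta$, if we allow only tasks with $\mathbb P(y_i\ne y_i^*)\le\eta$ for all $i$.*

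*Remark.* The tasks in (iii) have expected edge homophily within $2\eta$ of the planted value. The proofs are in Appendix D.

### 5.2 Main Factors in Stability

**Homophily.** When $\lambda\ne0$, the feature direction $u$ is correlated along edges and the orthogonal directions are not. A filter amplifies these directions differently, which creates barriers. For the square loss, the optimal trade-off is therefore best at $H_{edge}=1/2$. The trend in Proposition 16 of [GSG] concerns a bound for one algorithm on planted labels, and it does not carry over to the optimal trade-off.

**The loss.** Cross-entropy is sensitive to fourth moments of the features. When $u\ne0$, these create barriers even at $\lambda=0$.

### 5.3 Practical Implications

**Changing the optimizer.** In the settings above, stability $O(1/m)$ forces constant worst-case excess risk for every optimizer, including Adam. For deterministic training, stability $O(m^{-1/2})$ already does so. The generalization bound in Theorem 9 of [GSG] contains a term of order $\gamma\sqrt m$. With $\gamma$ as in Definition 3, it cannot vanish for a deterministic learner that is consistent uniformly over tasks.

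**Changing the architecture.** Giving each hop its own weight vector removes the rank constraint. For the square loss and $R=O(1)$, the estimate $\Sigma^{-1}\frac1m\sum_{i\in S}y_i\Phi_i$ then has stability and excess risk $O(1/m)$. The costs in Theorem 5 come from sharing one filter.

## 6 Conclusion, Limitations, and Future Work

For two-class linear spectral GNNs with bounded, well-spread features, one graph parameter governs the square-loss trade-off between stability and accuracy. On the cSBM, it grows with the strength of homophily or heterophily.

Our lower bounds are worst-case over tasks and do not address noiseless planted labels alone. They do not cover stability that holds only with high probability over labellings, or only on average over seeds. We do not track the dependence on $K$ and $f$, and we make no claim about running time. Extending the law to growing $K$ and to nonlinear feature maps remains open.

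## A Geometry of the Risk

Here $\mathcal L_B(F)=\frac12+\frac12\|F\|_\Sigma^2-\langle B,F\rangle$. Invertible linear changes of $\theta$ and $w$ preserve $\mathcal R$ and $h$, with $B$ and $\Phi_i$ transforming dually. The changes used below are bounded and have bounded inverses, so they affect only constants.

### A.1 Lemmas on the Risk

**Lemma 10** (Normal Form). *Let $|w_0|=1$ and $N(\theta_0,w_0)=1$. In bases orthonormal for $N(\cdot,w_0)$ and $N(\theta_0,\cdot)$, the polynomial $N(\theta,w)-|\theta|^2|w|^2$ has coefficients $O(h)$. It vanishes when $\theta=\theta_0$ or $w=w_0$. After a further rescaling, there is a symmetric operator $-ChI\preceq\mathcal D\preceq0$ with*
$$\mathcal L_B(F)=\tfrac12+\tfrac12\|F\|^2+\tfrac12\langle F,\mathcal DF\rangle-\langle B,F\rangle\qquad(F\in\mathcal R).\tag{2}$$

*Proof.* The vanishing follows from the choice of bases. Definition 4 gives $e^{-h}\le N(\theta,w)/(|\theta|^2|w|^2)\le e^h$, and equivalence of norms then bounds the coefficients. Each monomial is a product of two entries of $F=\theta w^\top$. Hence $N=\langle F,(I+\mathcal D_0)F\rangle$ for a symmetric $\mathcal D_0$ of operator norm $h'\le Ch$. Rescaling gives (2) with $\mathcal D=(\mathcal D_0-h'I)/(1+h')$. $\square$

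**Lemma 11** (A Disc of Tasks). *There are a real-linear map $Z$ from matrices to $\mathbb C$ and an affine family $B_b$, indexed by complex $|b|\le1$, all of norm at most $C$, such that for $F\in\mathcal R$,*
$$\mathrm{ex}_{B_b}(F)\le\tfrac1{32}\quad\Longrightarrow\quad|Z(F)|\ge1\ \text{ and }\ \mathrm{Re}(\bar bZ(F))\ge-\tfrac12.$$

*Proof.* We maximize a determinant, as in the lemmas of John and Lewis. Let $[F]$ be the upper-left $2\times2$ block of $F$, and let
$$\mathcal K=\mathrm{conv}\{[F]:F\in\mathcal R,\ \|F\|_\Sigma=1\}.$$
This compact symmetric set contains $cI$ and has radius at most $C$. A maximizer $A_*$ of the determinant on $\mathcal K$ therefore has $\|A_*^{-1}\|\le C$.

Put $P=P(F)=\frac12A_*^{-1}[F]$. First-order optimality of $A_*$ gives $|\mathrm{tr}P|\le\|F\|_\Sigma$ on $\mathcal R$. Define
$$Z(F)=2(P_{11}-P_{22})+2\mathrm i(P_{12}+P_{21}),\qquad\langle B_b,F\rangle=\mathrm{tr}P+\tfrac1{16}\mathrm{Re}(\bar bZ(F)).$$
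On $\mathcal R$ we have $\det P=0$, so $|Z|^2/4=(\mathrm{tr}P)^2+(P_{12}-P_{21})^2$.

Write $A_*$ as an average of blocks $[F_l]$ with $F_l\in\mathcal R$ and $\|F_l\|_\Sigma=1$. The average of $P(F_l)$ is $I/2$, so the average of $\mathcal L_{B_b}(F_l)$ is $0$. Thus $\min\mathcal L_{B_b}\le0$, and excess at most $1/32$ implies
$$\tfrac12(\mathrm{tr}P-1)^2\le\tfrac1{16}\mathrm{Re}(\bar bZ)+\tfrac1{32}.$$
This gives $\mathrm{Re}(\bar bZ)\ge-1/2$. If $|Z|<1$, then $|\mathrm{tr}P|<1/2$. The left side would then exceed $1/8$ while the right side is below $3/32$. $\square$

### A.2 Proof of Proposition 6

**(a)** By (2), it suffices to treat the objective $\frac12\|F-B\|^2$, with $e$ replaced by $e'=e+Ch$. Write $F=vw^\top$ and $F'=v'w'^\top$ with unit vectors satisfying $\langle v,v'\rangle\ge0$. Moving linearly from $F$ to $vv^\top B$ decreases the objective, and likewise for $F'$.

The excess of $vv^\top B$ is the nonnegative quadratic form $\frac12v^\top(\|B\|_{op}^2I-BB^\top)v$. The segment from $v$ to $v'$ has squared norm at least $1/2$. By convexity, its normalization has excess at most $2e'$. Concatenate the three pieces.

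**(b)** If $h=0$, use (2). Take $B$ with two unit diagonal entries, and let $\xi$ be twice the difference of the corresponding entries of $F$. Now suppose $h>0$.

(1) **A cubic term of size $h$.** Choose unit vectors attaining the maximum in Definition 4. Along an arc from $w'$ to $w$, the function $\log N(\theta,\cdot)-\log N(\theta',\cdot)$ changes by $h$. So there are a point $w_0$ and a unit tangent $v$ with the following property: the eigenvalues of the quadratic form $E=\partial_vN(\cdot,w_0)$ relative to $N(\cdot,w_0)$ have spread at least $h/\pi$.

Let $\theta_0,\theta_1$ be eigenvectors for the largest and smallest eigenvalues, orthonormal for $N(\cdot,w_0)$. Put $v'=v-\frac12E(\theta_0)w_0$, so that $1\le|v'|\le C$. Then
$$\partial_{v'}N(\theta_0,w_0)=0,\qquad\partial_{v'}N(\theta_1,w_0)\le-h/\pi.$$
Thus $w_0$ and $w_1=v'/\sqrt{N(\theta_0,v')}$ are orthonormal for $N(\theta_0,\cdot)$. Extend both pairs to bases as in Lemma 10. For $a\perp\theta_0$ and $b\perp w_0$,
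$$N:=N(\theta_0+a,w_0+b)=(1+|a|^2)(1+|b|^2)+2p_2+p_3+p_4.$$
Here $p_j(a,b)$ is homogeneous of degree $j$ with coefficients $O(h)$, and $p_2$ is bilinear.

The coefficient of $a_1^2b_1$ is at most $-ch$. Replacing $\theta_1$ by $-\theta_1$ if needed makes the coefficient of $a_1b_1^2$ nonpositive. Hence $p_3(\theta_1,w_1)=-\mu$ with $ch\le\mu\le Ch$.

(2) **A spurious local minimum.** Let $r$ be a small constant and $t=\mu r/8$. Define $B_1$ by
$$\zeta:=\langle B_1,(\theta_0+a)(w_0+b)^\top\rangle=1+p_2(a,b)+(1-t)a_1b_1.$$
For $F=x(\theta_0+a)(w_0+b)^\top$,
$$2\mathcal L_{B_1}(F)=N(x-\zeta/N)^2+(N-\zeta^2)/N,$$
$$N-\zeta^2=|a|^2+|b|^2-2(1-t)a_1b_1+p_3+\big[p_4+|a|^2|b|^2-(\zeta-1)^2\big].$$
At $(a,b)=(r\theta_1,rw_1)$, the last line equals $-\frac34\mu r^3+O(hr^4)$. Fix $r$ so that this is negative. Then $\min_{\mathcal R}\mathcal L_{B_1}<0$.

If $s^2=|a|^2+|b|^2\le1$, the bracket is at least $-Chs^4$. So $N-\zeta^2\ge ts^2-Chs^3\ge chs^2$ for $s\le c$. Also $\zeta/N=1+O(s^2)$. With $F_-=\theta_0w_0^\top$, there is therefore a constant $r_1>0$ such that
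$$\mathcal L_{B_1}(F)\ge ch\|F-F_-\|_\Sigma^2\qquad(F\in\mathcal R,\ \|F-F_-\|_\Sigma\le r_1).\tag{3}$$

(3) **Sliding to a tie.** Put $Y=B_1-\Sigma F_-$, so that $\langle Y,F_-\rangle=0$. For $\sigma\in[0,1]$, the matrix $B_\sigma=\Sigma F_-+\sigma Y$ has risk
$$\mathcal L_{B_\sigma}(F)=\tfrac12\|F-F_-\|_\Sigma^2-\sigma\langle Y,F\rangle.$$
This is a convex combination of the cases $\sigma=0$ and $\sigma=1$, so it satisfies (3).

Its minimum over $\{F\in\mathcal R:\|F-F_-\|_\Sigma\ge r_1\}$ is continuous in $\sigma$, positive at $0$ and negative at $1$. Choose $\sigma$ where this minimum is zero, and let $F_+$ attain it. Then $F_\pm$ are global minimizers, and $\langle Y,F_+\rangle\ge r_1^2/2$.

Suppose $F\in\mathcal R$ and $r_1^2/8<\langle Y,F\rangle<r_1^2/4$. Then $\|F-F_-\|_\Sigma\ge c$. Inside the ball of radius $r_1$, the excess is at least $ch$ by (3). Outside it, the excess is at least $r_1^2/4\ge ch$. Take $B=B_\sigma$ and $\xi=32\langle Y,\cdot\rangle/r_1^2-6$. $\square$

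## B Lower Bounds

### B.1 Lemmas for Theorem 5

These lemmas apply to both losses. Since $\varphi(z)-\varphi(0)\ge\frac13\min\{z^2,|z|\}$, Assumption 1 gives
$$\mathcal L_B(F)-\mathcal L_B(0)\ge c\min\{\|F\|^2,\|F\|\}-\|B\|\|F\|.\tag{4}$$

**Lemma 12** (Realizing Tasks). *There is $\rho_0\ge c$ such that each $B$ with $\|B\|\le\rho_0$ comes from a task $a(B)$, and $\mathrm{ex}_B\ge0$ on $\mathcal R$. Each $a_i(B)$ is affine and $C$-Lipschitz, with $|a_i|\le1-c$.*

*If $\eta\in(0,1/2)$ and $B^*=\frac1n\sum_iy_i^*\Phi_i$ has norm at most $c\eta$, we may also require $\mathbb P(y_i\ne y_i^*)\le\eta$. The constants in the conclusion then depend on $\eta$.*

*Proof.* The set $I=\{i:\|\Phi_i\|^4\le2/\kappa^2\}$ omits at most $\kappa n/2$ nodes. Hence $\Sigma_I=\frac1n\sum_{i\in I}\Phi_i\otimes\Phi_i$ has eigenvalues at least $\kappa^3/2$. Take $a_i(B)=\mathbf 1_{i\in I}\langle\Sigma_I^{-1}B,\Phi_i\rangle$, with $\rho_0$ small. Nonnegativity of the excess follows from (4).

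For the second claim, use $(1-\eta)y_i^*+a_i(B-(1-\eta)B^*)$. Choose $\rho_0$ so that the second summand has modulus at most $\eta/2$. $\square$

**Lemma 13** (Bounded Differences). *Fix the seed of a $\gamma$-stable learner. Changing one training label moves $\hat F$ by at most $C\gamma$. Moreover, the sample under $a(B)$ can be generated from $m$ independent coordinates whose law does not depend on $B$, so that:*

- *changing one coordinate moves $\hat F$ by at most $C\gamma$;*
- *$\hat F$ is continuous in probability as a function of $B$.*

*Proof.* Consider one exchange. A node outside both training sets can take either label without affecting the outputs. Since $\ell(-1,z)-\ell(1,z)=2z$, its score moves by at most $\gamma$. Only $m+1<\kappa n$ nodes are excluded, so Assumption 1 shows that $\hat F$ moves by at most $\gamma/\kappa$. A training label can be changed by two exchanges.

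Let $t_j$ be uniform on $\{j,\dots,n\}$ and $U_j$ uniform on $[-1,1]$. Let $\sigma=(1\,t_1)\cdots(m\,t_m)$ be the Fisher–Yates shuffle. The $j$-th example is node $\sigma(j)$ with label $\mathrm{sign}(a_{\sigma(j)}(B)-U_j)$. Changing $(t_j,U_j)$ alters at most three examples, which takes at most six exchanges. Continuity in probability is immediate. $\square$

On a product of $m$ probability spaces, let $\mathbb E_j$ average over coordinate $j$. Put $D_j=I-\mathbb E_j$ and $L=\sum_jD_j$. On centered functions, $L^{-1}=\int_0^\infty e^{-sL}ds$ is an $L^2$ contraction. The next lemma is a form of the dimension-free $L^1$ Poincaré inequality. Its proof follows the semigroup method of Ivanisvili, van Handel & Volberg (2020).

**Lemma 14.** *For bounded functions $g_j$ with values in a Euclidean space,*
$$\mathbb E\Big|L^{-1}\sum_jD_jg_j\Big|\le\pi\,\mathbb E\Big(\sum_j|g_j|^2\Big)^{1/2}.$$

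*Proof.* Let $|q|\le1$ be a test function, and let $\varepsilon=1-e^{-s}$. Obtain $x'$ from $x$ by resampling the coordinates selected by independent Bernoulli$(\varepsilon)$ variables $I_j$. Then $e^{-sL}q(x)=\mathbb Eq(x')$, and
$$D_je^{-sL}q(x)=\varepsilon^{-1}\mathbb E[(\varepsilon-I_j)q(x')].$$
Bessel's inequality gives $\sum_j|D_je^{-sL}q|^2\le(e^s-1)^{-1}$ pointwise. Now use self-adjointness, duality and $\int_0^\infty(e^s-1)^{-1/2}ds=\pi$. $\square$

The next lemma is in the spirit of Gromov's waist theorem (2003). Its proof removes the gradient part of a phase, as the Coulomb gauge does in Ginzburg–Landau theory.

**Lemma 15** (Hitting a Hole). *Let $Z_b$, for complex $|b|\le1$, be complex functions of $m$ independent coordinates, continuous in probability in $b$. Suppose that changing one coordinate moves $Z_b$ by at most $\sigma\le1/8$. If, for every $b$,*
$$\mathbb P\big(|Z_b|\ge1,\ \mathrm{Re}(\bar bZ_b)\ge-\tfrac12\big)\ge1-p,$$
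*then $p\ge c/(1+m\sigma^2)$ for an absolute constant $c$.*

*Proof.* Choose a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. The one-form $\alpha=\chi(|z|)\,d\arg z$ and its exterior derivative are bounded, and $d\alpha=0$ on $|z|\ge1/2$.

Write $Z=Z_b$, and let superscripts mark resampled coordinates. With $\mathbb E'$ averaging over the resampling, put
$$\omega_j=\mathbb E'\!\int_{[Z^j,Z]}\alpha,\qquad\psi=L^{-1}\sum_j\omega_j,\qquad\hat Z=\chi(|Z|)\frac Z{|Z|},\qquad U=\hat Ze^{-\mathrm i\psi}.$$
Antisymmetry gives $\mathbb E_j\omega_j=0$. The $\omega_j$ are bounded, so $\psi$ is continuous in $L^2$ as a function of $b$. Hence $\Theta(b)=\mathbb EU$ is continuous. Put $e=(1+m\sigma^2)p$.

(1) **Curvature.** Let $r_j=\omega_j-D_j\psi$ and $\Omega_{jk}=D_k\omega_j-D_j\omega_k$. Then $\mathbb Er_j=0$ and
$$Lr_j=\sum_k\Omega_{jk}=\sum_kD_k\Omega_{jk}.$$
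For $j\ne k$, $\Omega_{jk}$ is the expected integral of $\alpha$ around the polygon $Z^j,Z,Z^k,Z^{jk}$. Stokes' theorem gives $|\Omega_{jk}|\le C\sigma^2\mathbf 1_{|Z|<1}$. Applying Lemma 14 to the vector $r=(r_j)_j$ gives $\mathbb E|r|\le Ce$.

(2) **$\Theta$ has modulus near one.** Put
$$V_j=Ue^{-\mathrm ir_j}=\hat Ze^{-\mathrm i\omega_j}e^{-\mathrm i\mathbb E_j\psi}.$$
If $|Z|\ge1$, all values obtained by varying coordinate $j$ lie in a disc on which $\alpha=d\arg z$ is exact. There $\omega_j=D_j\arg Z$, so $V_j$ does not depend on coordinate $j$. In general, therefore, $|D_jV_j|\le C\sigma\mathbf 1_{|Z|<1}$.

We have $D_jU=D_j(U-V_j+D_jV_j)$ and $|U-V_j|\le|r_j|$. Lemma 14 gives $\mathbb E|U-\Theta(b)|\le Ce$. Since $|U|=1$ with probability at least $1-p$, we get $|\Theta(b)|\ge1-Ce$.

(3) **The boundary.** Let $|b|=1$. Extend $\arg(z/b)$ from $\{|z|\ge1/2,\ |\arg(z/b)|\le3\pi/4\}$ to a $C$-Lipschitz function $\vartheta:\mathbb C\to[-3\pi/4,3\pi/4]$.

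On the event in the statement, $|\arg(Z/b)|\le2\pi/3$, so $\omega_j=D_j\vartheta(Z)$. Off that event, the two differ by at most $C\sigma$. With $s=\mathbb E\vartheta(Z)$, Lemma 14 gives $\mathbb E|\psi-\vartheta(Z)+s|\le Ce$. Hence $|\Theta(b)-be^{\mathrm is}|\le Ce$, where $|s|\le3\pi/4$.

If $e$ were small enough, $b\mapsto-\Theta(b)/|\Theta(b)|$ would be a continuous self-map of the disc with no fixed point. This contradicts Brouwer's theorem. $\square$

**Lemma 16** (Crossing a Barrier). *Let $\|B_0\|\le\rho_0/2$, and let $\xi$ be affine with $\|\nabla\xi\|\le C$. Suppose $F_\pm\in\mathcal R$ have zero excess and $\pm\xi(F_\pm)\ge2$. Suppose also that $\mathrm{ex}_{B_0}\ge\beta$ on $\mathcal R\cap\{|\xi|<2\}$, where $0\le\beta\le C$. Then*
$$\mathcal E_{\rm rand}(\gamma)\ge c\,\mathsf r_{\rm rand}(\beta,\gamma),\qquad\mathcal E_{\det}(\gamma)\ge\frac c{\sqrt m}+\frac{c\beta}{1+\gamma\sqrt m}.$$

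*Proof.* Let $\varepsilon>0$ bound the learner's expected excess on the tasks of Lemma 12. We may assume that $\varepsilon$ is small enough for $B_t=B_0+t\nabla\xi$ to be such a task whenever $|t|\le3\varepsilon$. Comparison with $F_\pm$ gives
$$\mathrm{ex}_{B_t}(F)\ge\mathrm{ex}_{B_0}(F)+2|t|-t\xi(F).\tag{5}$$
Thus $p=\sup_t\mathbb P_t(|\xi(\hat F)|<2)$ satisfies $\beta p\le\varepsilon$.

Let $W$ be $(1+\xi(\hat F))/2$ truncated to $[0,1]$, and let $\phi(t)=\mathbb E_tW$. By (5) and Markov's inequality, $\phi(3\varepsilon)\ge2/3$ and $\phi(-3\varepsilon)\le1/3$. Hence $\sup|\phi'|\ge1/(18\varepsilon)$.

Given $S$ and the seed, the labels are independent and have total Fisher information at most $Cm$. Cauchy–Schwarz gives $|\phi'|\le C\sqrt m$, so $\varepsilon\ge c/\sqrt m$. This proves the lemma when $\gamma$ exceeds a small constant.

For smaller $\gamma$, Lemma 13 shows that changing one label or one coordinate moves $W$ by at most $C\gamma\mathbf 1_{|\xi(\hat F)|<2}$. Differentiating in each label mean gives $|\phi'|\le Cm\gamma p$. Therefore $\varepsilon\ge c/(m\gamma)$ and $\varepsilon^2\ge c\beta/(m\gamma)$.

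For a deterministic learner, choose $t$ with $\phi(t)=1/2$. Lemma 14 with $g_j=D_jW$ gives
$$(1-p)/2\le\mathbb E_t|W-\tfrac12|\le C\gamma\sqrt m\,p.$$
Thus $\varepsilon\ge\beta p\ge c\beta/(1+\gamma\sqrt m)$. $\square$

### B.2 Proof of the Lower Bounds in Theorem 5

For the square loss, $\mathrm{ex}_{\rho B}(\rho F)=\rho^2\mathrm{ex}_B(F)$. Scale Proposition 6(b) by a small constant $\rho$, and apply Lemma 16 with $\beta=ch$. This gives the randomized bound.

For the deterministic bound, it remains to prove $\mathcal E_{\det}\ge c/(1+m\gamma^2)$. For $\gamma\ge c$, this follows from the bound $c/\sqrt m$. Otherwise, run the learner on the tasks $\rho B_b$ of Lemma 11, and put $Z_b=Z(\hat F)/\rho$. Let $\varepsilon$ bound its expected excess. By Lemma 13 and Markov's inequality, Lemma 15 applies with $\sigma=C\gamma$ and $p=32\varepsilon/\rho^2$. $\square$

## C Upper Bounds

Let $\beta=h$ for the square loss and $\beta=1$ for cross-entropy. We prove
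$$\mathcal E_\bullet(\gamma)\le C\,\mathsf r_\bullet(\beta,\gamma/R^3)\tag{6}$$
for both losses. For the square loss we use the coordinates of (2).

Put $\hat B=\frac1m\sum_{i\in S}y_i\Phi_i$, so that $\mathbb E\|\hat B-B\|\le C/\sqrt m$. Our learners are $C/\tau$-Lipschitz functions of $\hat B$, with outputs of norm at most $C$. An exchange moves $\hat B$ by at most $2R/m$, so it moves each loss by at most $CR^3/(m\tau)$. Taking $\tau=C_1R^3/(m\gamma)$ with $C_1$ large ensures $\gamma$-stability and $\tau\ge3R/m$.

### C.1 Lemmas for Theorem 5

Fix a mesh $\delta$ with $4\tau\le\delta\le C$. For a matrix $B'$, let $\mathrm d_1\le\mathrm d_2$ be the two smallest distances of its entries to $\delta\mathbb Z$. Let $\Pi$ be the projection onto a centered ball of radius $C$ that contains the matrix $B$ of every task.

**Lemma 17** (Grid Rule). *There is a $C/\tau$-Lipschitz map $T$ into $\mathcal R$, bounded by $C$ and locally constant on $\{\mathrm d_1>2\tau\}$, such that for every task,*
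$$\mathrm{ex}_B(T(B'))\le C\big(\|B'-B\|+\delta+\beta\mathbf 1_{\mathrm d_1\le2\tau}+\mathbf 1_{\mathrm d_2\le2\tau}\big).$$

*Proof.* For each grid cube $q$, let $B_q$ be the image of its center under $\Pi$. Let $F_q$ minimize $\mathcal L_{B_q}$ on $\mathcal R_0$.

For cubes sharing a facet, choose a $C$-Lipschitz path $P_{qq'}$ in $\mathcal R$ from $F_q$ to $F_{q'}$, with $P_{q'q}(t)=P_{qq'}(1-t)$ and $\mathrm{ex}_{B_q}\le C(\beta+\delta)$ along it. Proposition 6(a) supplies such a path for the square loss. For cross-entropy, pass through $0$.

If $B'\in q$ and its nearest facet is shared with $q'$, put
$$T(B')=\min\{1,(\mathrm d_2/\tau-1)_+\}\;P_{qq'}\big(\tfrac12(1-\mathrm d_1/\tau)_+\big).$$
The formulas agree across facets. If two facets of $q$ are equally near, then either the first factor vanishes or the path is evaluated at $0$. So $T$ is well defined and continuous. It is $C/\tau$-Lipschitz on each polyhedral piece, and hence globally.

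The risk bound follows because, for bounded $F$, the excess is $C$-Lipschitz in $B$ on bounded sets. $\square$

**Lemma 18** (Anti-concentration). *If $\delta=m^{-1/2}$ and $B'=\hat B$, then $\mathbb P(\mathrm d_k\le2\tau)\le C(\tau\sqrt m)^k$ for $k=1,2$.*

*Proof.* Condition on all labels, and put $v_i=y_i\Phi_i$. By Assumption 1, the covariance of $v_i$ at a uniform node is at least $\kappa^3I$. Generate $S$ by drawing $m$ disjoint pairs $(i_l,j_l)$ and picking one node from each with a fair sign $\epsilon_l$. Given the pairs,
$$\hat B=\text{const}+\frac1m\sum_l\epsilon_l\Delta_l,\qquad\Delta_l=(v_{i_l}-v_{j_l})/2.$$

Each entry of $\Delta_l\otimes\Delta_l$ has bounded variance by Assumption 2. Its covariance between distinct $l$ is $O(1/n)$. Indeed, after centering, the sum of products over disjoint pairs is minus the sum over intersecting pairs, and the latter is $O(n^3)$. By Chebyshev's inequality, $\frac1m\sum_l\Delta_l\otimes\Delta_l\succeq cI$ except with probability $C/m\le C(\tau\sqrt m)^k$.

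For such pairs, $|\cos x|\le e^{-x^2/2}$ on $[-1,1]$ gives
$$|\mathbb Ee^{\mathrm i\langle V,\hat B\rangle}|\le e^{-c\|V\|^2/m}\qquad(\|V\|\le m/R).$$
Let $J=\lfloor\delta/(4\tau)\rfloor$. The Fejér kernel $\sum_{|j|<J}(1-|j|/J)e^{2\pi\mathrm ijx/\delta}$ is nonnegative, and is at least $cJ$ within $2\tau$ of $\delta\mathbb Z$. Take its product over $k$ given entries. All frequencies then have norm at most $3/\tau\le m/R$. So these entries all lie within $2\tau$ of $\delta\mathbb Z$ with probability at most $CJ^{-k}\sum_{j\in\mathbb Z^k}e^{-c|j|^2}$. A union bound finishes the proof. $\square$

### C.2 Proof of the Upper Bounds

(1) **Deterministic learners.** If $4\tau>m^{-1/2}$, output $0$. Otherwise output $T(\hat B)$ with $\delta=m^{-1/2}$. Lemmas 17 and 18 bound the expected excess by $C(m^{-1/2}+\beta\tau\sqrt m+\tau^2m)$, which is (6).

(2) **Randomized learners, cross-entropy.** Here and in the next step, output $0$ if $\tau>1$. Otherwise put $B'=\Pi\hat B+\delta U$, where $U$ has independent uniform entries in $[0,1]$. This is the usual random shift of a grid. Since $\mathbb P(\mathrm d_1\le2\tau)\le C\tau/\delta$, the output $T(B')$ with $\delta=4\sqrt\tau$ has expected excess at most $C(m^{-1/2}+\sqrt\tau)$.

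(3) **Randomized learners, square loss.** We refine $T=T(B')$ by one majorization step, as in Srebro & Jaakkola (2003). We solve that step approximately by inverse iteration from a standard Gaussian vector $g$. Define
$$\tilde B=B'-\mathcal DT,\qquad s=\tau+he^{-\mathrm d_1/\tau},\qquad Q=(\|\tilde B\|_{op}^2+s)I-\tilde B\tilde B^\top,$$
$$v=Q^{-1}g/|Q^{-1}g|,\qquad\hat F=vv^\top\tilde B.$$

*Stability.* Move $B'$ along a segment at unit speed. The map $T$ varies only where $\mathrm d_1\le2\tau$, and there $h\le Cs$. Hence $\tilde B$, $s$ and $Q$ have speed at most $Cs/\tau$. Since $Q\succeq sI$, the vector $x=Q^{-1}g$ satisfies
$$|\dot x|=|Q^{-1}\dot Qx|\le C|x|/\tau.$$
So $\hat F$ is $C/\tau$-Lipschitz for every $g\ne0$.

*Accuracy.* Let $e$ be the excess of $\hat F$ for the objective $\frac12\|F-\tilde B\|^2$ on $\mathcal R$. Work in an eigenbasis of $\tilde B\tilde B^\top$, and let $0=\Delta_1\le\Delta_2\le\cdots$ be the gaps below the top eigenvalue. Then
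$$2e=\sum_l\Delta_lv_l^2\le\sum_{\Delta_l>0}\Delta_l\min\Big\{1,\frac{s^2g_l^2}{\Delta_l^2g_1^2}\Big\}.$$
The ratio $g_l/g_1$ is standard Cauchy, so $\mathbb E\min\{1,t^2g_l^2/g_1^2\}\le4t/\pi$ for $t>0$. Thus $\mathbb E_ge\le Cs$.

Since $\mathcal D\preceq0$, equation (2) gives
$$\mathcal L_{B'}(\hat F)-\mathcal L_{B'}(T)\le\tfrac12\|\hat F-\tilde B\|^2-\tfrac12\|T-\tilde B\|^2\le e.$$
If $\mathrm d_1>2\tau$, combine this with Lemma 17. Otherwise, note that the two objectives differ by a constant plus $O(h)$ on bounded subsets of $\mathcal R$, and that $h\le Cs$. In both cases,
$$\mathrm{ex}_B(\hat F)\le e+C(\|B'-B\|+\delta+s).$$
Finally, $\mathbb Es\le\tau+Ch\tau/\delta$. Taking $\delta=4\tau+\sqrt{h\tau}$ gives expected excess at most $C(m^{-1/2}+\tau+\sqrt{h\tau})$, which is (6). $\square$

## D Stability on the cSBM

### D.1 Proof of Proposition 8

Put $\nu=\lambda/\sqrt d$. We use the standard local limit of the model (Mossel, Neeman & Sly, 2015; van der Hofstad, *Random Graphs and Complex Networks*, Vol. 2, Ch. 3). The empirical law of labelled neighborhoods of fixed radius converges in probability to the law at the root $o$ of a Poisson$(d)$ Galton–Watson tree. The root label is uniform, and each child copies its parent's label with probability $(1+\nu)/2$. The same convergence holds with the conditionally independent features attached. Let $\Phi$ be the resulting limit of $\Phi_i$.

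(1) **Moments.** The matrix $M$ is entrywise nonnegative, has operator norm at most $1$, and fixes $(\sqrt{\deg i})_i$. So row $i$ of $M^k$ has Euclidean norm at most $1$ and sum at most $\sqrt{1+\deg i}$. Given the graph and labels, each entry of $\Phi_i$ is therefore Gaussian, with variance at most $1$ and mean at most $\sqrt{1+\deg i}$ in modulus.

Hence all moments are uniformly bounded, and empirical moments converge to those of $\Phi$. This gives Assumption 2. Degrees are at most $\log n$ with probability tending to one, so a union bound gives $R\le C\sqrt{\log n}$.

(2) **Spread.** Given the tree and labels, $\langle F,\Phi\rangle$ is Gaussian. Its standard deviation $s_F$ depends only on $F$ and the tree. If $F\ne0$ and the tree reaches depth $K$, then $s_F>0$: a node at depth $k$ has a nonzero coefficient when row $k$ is the last nonzero row of $F$. By compactness, for $\|F\|=1$ and $t\ge0$,
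$$\mathbb E\min\big\{1,\big||\langle F,\Phi\rangle|-t\big|\big\}\ge c\,\mathbb E\min\{1,s_F\}\ge3\kappa$$
for some $\kappa=\kappa(d,K,f)>0$. These test functions are bounded and $1$-Lipschitz. With probability tending to one, their empirical means therefore all exceed $2\kappa$, which gives Assumption 1.

(3) **Coupling.** Put $c_j=g_\theta(M)_{oj}$ and $\Gamma_\nu(\theta)=\mathbb E\sum_{j,k}c_jc_k\nu^{\mathrm{dist}(j,k)}$. The form $N$ converges to
$$N_\infty(\theta,w)=\Gamma_0(\theta)|w|^2/f+\Gamma_\nu(\theta)\langle u,w\rangle^2.$$
Since $|\Gamma_\nu-\Gamma_0|\le C|\nu||\theta|^2$, its coupling is at most $Ch_*$.

Suppose $h_*>0$. For the filters $1+x$ and $1-x$, the values of $\Gamma_0$ agree, while those of $\Gamma_\nu$ differ by $4\nu\,\mathbb E\sum_jM_{oj}$. Taking $w\parallel u$ and $w'\perp u$ shows that the coupling is at least $ch_*$. Continuity of the coupling proves the claim in this case.

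If $h_*=0$, the rows of $X$ are centered, identically distributed, and independent of each other and of the graph. Given the graph, the mean of $N(\theta,w)$ is the product
$$\tfrac1n\mathrm{tr}\big(g_\theta(M)^2\big)\cdot\mathbb E\langle w,x_1\rangle^2.$$
Each entry of $\frac1nX^\top M^kX$ has conditional variance $O(\|M^k\|^2/n^2)=O(1/n)$. Chebyshev's inequality gives $h\le n^{-1/2}\log n$ with probability tending to one. $\square$

### D.2 A Lemma for Theorem 9

**Lemma 19** (Perturbing a Tie). *Let $\Xi\ge0$, $Q$ and $\xi$ be continuous on a compact set, with $|\xi|\le1$. Suppose the minimizers of $Q$ on $\{\Xi=0\}$ include points with $\xi>0$ and with $\xi<0$, but none with $\xi=0$. Then there are $c,L_0>0$ with the following property.*

*Let $L\ge L_0$, and let $Q'$ be continuous with $|Q'-L\Xi-Q|\le c^2/16$. Then, for some $|t|\le1$, the function $Q'-t\xi$ has minimizers with $\xi>c$ and with $\xi<-c$, and it exceeds its minimum by at least $c/2$ on $\{|\xi|\le c\}$.*

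*Proof.* Normalize $\min_{\Xi=0}Q=0$. Choose $c<1$ and minimizers $F_\pm$ so that $\pm\xi(F_\pm)>c$, and $Q\ge2c$ on $\{\Xi=0,\ |\xi|\le c\}$. By compactness, for large $L$ we have $Q'\ge-c^2/8$ everywhere and $Q'\ge5c/4$ on $\{|\xi|\le c\}$. Also $Q'(F_\pm)\le c^2/16$.

The claimed gap follows for all $|t|\le c/4$. At $t=\pm c/4$, all minimizers have $\pm\xi>c$. The values of $t$ admitting a minimizer on a given side form a nonempty closed set. These two sets cover $[-c/4,c/4]$, so they intersect. $\square$

### D.3 Proof of Theorem 9

**(i)** Combine Theorem 5, Proposition 8 and $\mathsf r_\bullet(h,\gamma/R^3)\le R^6\mathsf r_\bullet(h,\gamma)$. When $h_*=0$, first use $hx\le h^2+x^2$ and $\sqrt{hx}\le h+x$ to absorb the terms containing $h$.

**(ii)** The upper bound follows from (6). For the lower bound, we verify the hypotheses of Lemma 16 with a constant $\beta>0$. Constants may now depend on $\lambda$ and $u$.

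Put $J(F)=\frac1n\sum_i\log\cosh\langle F,\Phi_i\rangle$. For fixed $\rho$, uniformly on bounded sets,
$$J(\rho F)=\frac{\rho^2}2\mathbb E\langle F,\Phi\rangle^2-\frac{\rho^4}{12}\mathbb E\langle F,\Phi\rangle^4+O(\rho^6)+o_{\mathbb P}(1).\tag{7}$$
We apply Lemma 19 on $\mathcal K=\{F\in\mathcal R:\|F\|\le C_2\}$, with $C_2$ large and the affine function $\xi$ scaled down as needed.

*Case $\lambda\ne0$.* The limiting form has positive coupling. Proposition 6(b) for that form supplies $B_1$ and $\xi$ such that
$$\Xi=0,\qquad Q(F)=\tfrac12\mathbb E\langle F,\Phi\rangle^2-\langle B_1,F\rangle$$
satisfy the hypothesis of Lemma 19. Take $Q'(F)=\rho^{-2}J(\rho F)-\langle B_1,F\rangle$.

*Case $\lambda=0$.* Choose coordinates in which $N_\infty=|\theta|^2|w|^2$ and $\langle u,w\rangle=sw_1$, where $s\ne0$. Write $e(\alpha)=(\cos\alpha,\sin\alpha,0,\dots)$ in either space, and put
$$B_1=e(0)e(\phi)^\top+e(\tfrac\pi2)e(\phi+\tfrac\pi2)^\top,\qquad\Xi(F)=\tfrac12+\tfrac12\|F\|^2-\langle B_1,F\rangle.$$
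On $\mathcal R$ we have $\Xi\ge0$, with equality exactly on the circle $F_\alpha=e(\alpha)e(\alpha+\phi)^\top$.

The features are independent of each other and of the tree. The fourth cumulant of $\langle w,x_j\rangle$ is $-2s^4w_1^4$. With $c_j$ computed for the filter $e(\alpha)$,
$$q(\alpha,\phi):=\mathbb E\langle F_\alpha,\Phi\rangle^4=3\,\mathbb E\Big(\sum_jc_j^2\Big)^2-2s^4\cos^4(\alpha+\phi)\,\mathbb E\sum_jc_j^4.$$
The coefficient of $e^{4\mathrm i(\alpha+\phi)}$ in this trigonometric polynomial is a nonzero multiple of the average of $\mathbb E\sum_jc_j^4>0$ over $\alpha$. So we can fix $\phi$ such that $q(\cdot,\phi)$ has a nonzero fourth harmonic.

Choose $b\in\mathbb C$ minimizing the coercive convex function
$$b\mapsto\max_\alpha\big[q(\alpha,\phi)/12+\mathrm{Re}(\bar be^{2\mathrm i\alpha})\big].$$
By optimality, $0$ lies in the convex hull of the points $e^{2\mathrm i\alpha}$ at which the maximum is attained. There are thus at least two such points. There are finitely many, because the fourth harmonic is nonzero.

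Choose $B_2$ with $\langle B_2,F_\alpha\rangle=\mathrm{Re}(\bar be^{2\mathrm i\alpha})$, and put
$$Q(F)=-\tfrac1{12}\mathbb E\langle F,\Phi\rangle^4-\langle B_2,F\rangle.$$
Some affine $\xi$ splits the finitely many minimizers of $Q$ on the circle and vanishes at none of them. Take $L=\rho^{-2}$ and
$$Q'(F)=\rho^{-4}J(\rho F)-\langle\rho^{-2}B_1+B_2,F\rangle+\tfrac12\rho^{-2}.$$

*Conclusion.* In both cases, fix $\rho$ small and let $n\to\infty$. By (7), Lemma 19 applies with probability tending to one. Up to a positive factor and an additive constant, $Q'-t\xi$ is $F\mapsto\mathcal L_{B_0}(\rho F)$, where $\|B_0\|\le C\rho\le\rho_0/2$ and $C$ does not depend on $C_2$.

For $C_2$ large and $\rho$ small, (4) shows that networks outside $\rho\mathcal K$ have excess at least $\rho^2$. Lemma 16 therefore applies with the affine function $2\xi(\cdot/\rho)/c$ and $\beta=c\rho^4/2$. This gives both lower bounds.

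**(iii)** The matrix $B^*$ converges in probability to $\mathbb E[y_o^*\Phi]$, whose norm is at most $C(d,K,f)|u|$. The second part of Lemma 12 therefore applies. All the lower bounds use only the tasks constructed in that lemma. $\square$
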